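\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,natbib,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assume}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SX}{\mathcal{X}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\title{The Exponential Price of Efficiency in\\ Lexicographic Generalized Low-Rank Matrix Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what computational efficiency costs in generalized low-rank matrix bandits with $m$ lexicographically ordered objectives. Under the usual trade-off condition with parameter $w$, a learner that can scan its $d\times d$ arms pays the factor $1+w+\cdots+w^{i-1}$ on objective $i$, which is bounded for $w<1$. Scalarization pays about $(1+w)^m$. We show that the exponential factor is unavoidable for efficient learners. First, we give a simple bilinear arm set on which lexicographic planning takes linear time. For any fixed $w>0$, no polynomial-time learner has regret $\poly(d,m)T^{1-\Omega(1)}$ on this set unless $\mathrm{NP}=\mathrm{RP}$, even with rank-one linear objectives. Second, we identify the optimal base of the exponential as $1+\kappa w$, where $\kappa$ is the condition number of the links. An online algorithm with a linear optimization oracle attains $\poly(d,m)(1+\kappa w)^m\sqrt T$ up to logarithms, and any smaller base implies $\mathrm{NP}=\mathrm{RP}$. In the oracle model the lower bound is unconditional, and for rank-$r$ objectives it persists up to $2^{\Omega(dr)}$ oracle calls.
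\end{abstract}

\section{Introduction}
Matrix bandits model repeated decisions whose rewards depend on an interaction between two groups of features, such as users and items \citep{Jun19,Lu21,Kang22}. Their arm sets are often too large to list. With one objective this is harmless: whenever a linear function can be maximized over the arms in polynomial time, regret $\widetilde O(\poly(d)\sqrt T)$ is attainable in polynomial time \citep{Dani08}. Efficient planning thus implies efficient learning.

Many tasks have several objectives with a strict order of importance. \citet{Xue26} introduced this preference into generalized low-rank matrix bandits and gave two algorithms. \textsc{Scalar-LowGLM} optimizes a weighted sum of the objectives, and \textsc{Lexi-LowGLM} filters a candidate set one objective at a time. Their bounds on the regret of objective $i$ carry the respective factors
\[
W^{\rm sca}=\sum_{j=1}^m(1+w)^{j-1}
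\qquad\text{and}\qquad
W_i^{\rm lex}=1+w+\cdots+w^{i-1},
\]
where $w$ limits the conflict between objectives. At $w=1/2$, the first grows like $1.5^m$ and the second is below $2$.

The estimator updates of \textsc{Lexi-LowGLM} are cheap, but its selection and filtering steps range over all surviving arms. The better factor has therefore been obtained only at a cost that grows with the arm set. This leaves the following question open:
\begin{center}
\textit{If planning is easy, can a polynomial-time learner avoid\\ the exponential factor of scalarization?}
\end{center}

We answer it in the negative and find the best possible exponential rate.
\begin{itemize}
\item \textbf{A computational--statistical gap.} Consider bilinear arms $xz^\top$, where each factor is a signed basis vector or a scaled sign vector. Planning takes linear time, and regret $\widetilde O(d^3\sqrt T)$ is statistically attainable for fixed $w<1$. Yet polynomial time and regret $\poly(d,m)T^{1-\Omega(1)}$ together imply $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:bilinear}).
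\item \textbf{The exact base.} Among bounds of the form $\poly(d,m)\rho^m\sqrt T$, unrestricted learners reach $\rho=\max\{1,w\}$. For polynomial-time learners the optimal base is $1+\kappa w$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorems~\ref{thm:scalar} and~\ref{thm:base}). For linear rewards this is the growth rate of $W^{\rm sca}$.
\item \textbf{An unconditional oracle bound.} The same base is necessary with up to $2^{\Omega(dr)}$ linear optimization calls (Theorem~\ref{thm:oracle}). With $\exp(\widetilde O(m^2dr))$ calls, the factor $W_i^{\rm lex}$ is recovered (Theorem~\ref{thm:filter}).
\end{itemize}
Our subject is the exponential dependence on $m$. We do not optimize polynomial factors in $d$ and $m$.

\section{Related Work}
We discuss the two bandit literatures behind the model, followed by computational lower bounds.

\paragraph{Matrix Bandits.} \citet{Jun19} proposed low-rank bilinear bandits. \citet{Lu21} allowed general arms and nonlinear links. \citet{Kang22} and \citet{Jang24} developed tractable subspace estimators and exploration designs. These works have a scalar reward, and their computational concern is mainly estimation. The obstruction found here lies in choosing the arm.

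\paragraph{Multi-Objective Bandits.} Lexicographic preferences were studied with contexts by \citet{Tekin18}, with finitely many arms by \citet{Huyuk21}, and with linear rewards by \citet{Xue25a}. \citet{Xue25b} proved a statistical lower bound for Lipschitz rewards. The closest work is \citet{Xue26}, whose model and filtering rule we use. In offline optimization, weighted sums can miss Pareto-optimal points, but on a finite set suitable weights do expose the lexicographic optimum \citep{Ehrgott05}. We know of no earlier computational lower bound for lexicographic bandits.

\paragraph{Hardness of Learning.} Optimization oracles are known to be insufficient for efficient learning with adversarial experts \citep{HazanKoren16}, general reward classes \citep{Brukhim25}, and robust bandits \citep{Kosoy26}. Our separation has a fixed arm set and stochastic linear rewards. We borrow a device from the reinforcement-learning lower bound of \citet{Kane22}: part of the reward depends on a satisfying assignment, but it is so small that a simulator can omit it. What is new is the use of priorities to amplify that part exponentially while preserving the trade-off condition.

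\section{Preliminaries}
This section fixes the statistical model, the computational model, and the results we quote.

\paragraph{Notations.} We write $[n]=\{1,\ldots,n\}$, $\ip{A}{B}=\operatorname{trace}(A^\top B)$ and $\|x\|_V^2=x^\top Vx$. The standard basis vectors are $e_1,e_2,\ldots$. Matrices are $d\times d$, and we identify them with vectors of length $p=d^2$ when convenient. The notation $\widetilde O$ hides logarithms and the constants $S,U,R,c_\mu,L_\mu$ below.

\paragraph{Learning Model.} In round $t\in[T]$ the learner plays $X_t$ from a fixed compact set $\SX\subset\R^{d\times d}$ and observes
\[
y_{t,i}=\mu_i(\ip{X_t}{\Theta_i})+\eta_{t,i},\qquad i\in[m].
\]
The links $\mu_i$ are known, the matrices $\Theta_i$ are unknown, and the noise has conditional mean zero.

\paragraph{Lexicographic Preference and Regret.} Let $X_*$ be an arm whose vector of mean rewards is lexicographically largest. Define
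\[
\Delta_i(X)=\mu_i(\ip{X_*}{\Theta_i})-\mu_i(\ip{X}{\Theta_i}),
\qquad R_i(T)=\sum_{t=1}^T\Delta_i(X_t).
\]
The first gap is nonnegative, while later gaps can have either sign. We adopt the following assumptions of \citet{Xue26}, with all constants known.

\begin{assume}[Low rank]\label{a:first} Every $\Theta_i$ has rank at most $r$.\end{assume}
\begin{assume}[Norms] $\|\Theta_i\|_F\le S$ for all $i$, and $\|X\|_F\le1$ on $\SX$.\end{assume}
\begin{assume}[Links] Every $\mu_i$ is $C^1$, with $0<c_\mu\le\mu_i'\le L_\mu$ on $[-S,S]$.\end{assume}
\begin{assume}[Rewards] $|\mu_i|\le U$ on $[-S,S]$, and $|\eta_{t,i}|\le R$.\end{assume}
\begin{assume}[Trade-off]\label{a:trade} $-\Delta_i(X)\le w\max_{j<i}\Delta_j(X)$ for all $i\ge2$ and $X\in\SX$.\end{assume}

Put $\kappa=L_\mu/c_\mu$, and extend each link affinely beyond $[-S,S]$. \citet{Xue26} also assume an exploration density on $\SX$. Our algorithms do not need one, and the hard instances of Theorems~\ref{thm:base} and~\ref{thm:oracle} have one.

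\paragraph{Computational Model.} A \emph{linear optimization oracle} maps a matrix $C$ to an arm maximizing $\ip CX$ over $\SX$. A \emph{polynomial-time learner} is a randomized algorithm with total running time $\poly(d,m,T)$. In the upper bounds, link evaluations, matrix square roots and projections onto a ball count as polynomial-time numerical primitives. The lower bounds concern $\max_i\E R_i(T)$. They also exclude the usual bounds holding with probability $1-\delta$, as one sees by taking $\delta=1/T$.

\paragraph{Auxiliary Tools.} We use three published results.
\begin{enumerate}
\item[(T1)] Every nonempty compact set in $\R^p$ contains a \emph{spanner}: a basis of its span in which every point of the set has coefficients in $[-2,2]$. One can be found with $\poly(p)$ linear optimizations over the set \citep{AK08}.
\item[(T2)] For $0<\zeta\le1$, the $d\times d$ matrices of unit Frobenius norm and rank at most $k$ have a $\zeta$-net of size at most $(9/\zeta)^{(2d+1)k}$ \citep[Lemma~3.1]{CP11}.
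\item[(T3)] Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every 3-CNF formula that has exactly one. Then $\mathrm{NP}=\mathrm{RP}$ \citep{VV86}.
\end{enumerate}

\section{Algorithms}
We first give the two upper bounds against which the lower bounds are measured. One needs only a linear optimization oracle. The other shows what is possible with more computation.

\subsection{Scalarized Online Method: \textsc{Oracle-Scalar}}
A weighted sum of nonlinear rewards cannot be passed to the oracle, so we scalarize the parameters instead. The weights are a slightly steeper version of those in \citet{Xue26}:
\[
q=(1+\kappa w)\Big(1+\frac1m\Big),\qquad
\Lambda_i=q^{1-i}\ \ (i\le m),\qquad \Lambda_{m+1}=0,\qquad
\lambda_i=\Lambda_i-\Lambda_{i+1}.
\]
They are positive and sum to one. Write $\Theta_\lambda=\sum_i\lambda_i\Theta_i$. Algorithm~\ref{alg:scalar} estimates each objective by online Newton steps \citep{Hazan07,Jun17}. It explores through the polyhedral confidence region of \citet{Dani08}, with
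\[
\beta^2=S^2+\frac{(2U+R)^2p\log(1+c_\mu T)+2R^2\log(m/\delta)}{c_\mu}.
\]

\begin{algorithm}[ht]
\caption{\textsc{Oracle-Scalar}}\label{alg:scalar}
\begin{algorithmic}[1]
\STATE Set $V_1=I_p$ and $\hat\theta_{1,i}=0$ for all $i\in[m]$
\FOR{$t=1,\ldots,T$}
\STATE Query the oracle at the $2p$ points $\sum_i\lambda_i\hat\theta_{t,i}\pm\beta\sqrt p\,V_t^{-1/2}e_l$, $l\in[p]$
\STATE Play the answer $X_t$ that has the largest inner product with its own query
\STATE Set $x_t=\operatorname{vec}(X_t)$ and $V_{t+1}=V_t+c_\mu x_tx_t^\top$
\FOR{$i=1,\ldots,m$}
\STATE Set $g_{t,i}=(\mu_i(x_t^\top\hat\theta_{t,i})-y_{t,i})x_t$
\STATE Let $\hat\theta_{t+1,i}$ be the $\|\cdot\|_{V_{t+1}}$-projection of $\hat\theta_{t,i}-V_{t+1}^{-1}g_{t,i}$ onto $\{\|\theta\|_2\le S\}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:scalar}
Under Assumptions~\ref{a:first}--\ref{a:trade}, Algorithm~\ref{alg:scalar} uses $2d^2$ oracle calls and $\poly(d,m)$ further operations per round. With probability at least $1-\delta$, for all $i\in[m]$,
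\[
R_i(T)=\widetilde O\big(m(1+\kappa w)^{i-1}d^3\sqrt T\big).
\]
\end{thm}

\begin{rem}\textnormal{For a constant number of objectives, efficient planning therefore still implies efficient learning. Any separation must let $m$ grow.}\end{rem}

\subsection{Lexicographic Phased Method: \textsc{Phased-Lexi}}
Algorithm~\ref{alg:filter} applies the filter of \citet{Xue26} in phases and explores with a spanner. Its tolerances are slightly wider, so the initial set $\mathcal Y$ need only contain a nearly optimal arm. Let $n_0=\lceil8\kappa^2R^2p^2\log(2pmT/\delta)\rceil$.

\begin{algorithm}[ht]
\caption{\textsc{Phased-Lexi}}\label{alg:filter}
\begin{algorithmic}[1]
\REQUIRE a compact set $\mathcal Y\subseteq\SX$
\STATE Set $\SX_1=\mathcal Y$
\FOR{$h=1,2,\ldots$ until $T$ rounds have been played}
\STATE Play each arm $B_l$ of a spanner of $\SX_h$ for $4^hn_0$ rounds, with average rewards $\bar y_{l,i}$
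\STATE For $X=\sum_la_lB_l$, define $\hat y_i(X)=\mu_i\big(\sum_la_l\mu_i^{-1}(\bar y_{l,i})\big)$
\STATE Set $\SX_h^0=\SX_h$
\FOR{$i=1,\ldots,m$}
\STATE $\SX_h^i=\{X\in\SX_h^{i-1}:\hat y_i(X)\ge\max_{\SX_h^{i-1}}\hat y_i-(6W_i^{\rm lex}-3)2^{-h}\}$
\ENDFOR
\STATE Set $\SX_{h+1}=\SX_h^m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:filter}
Under Assumptions~\ref{a:first}--\ref{a:trade}, run Algorithm~\ref{alg:filter} with $\mathcal Y=\SX$. With probability at least $1-\delta$, for all $i\in[m]$,
\[
R_i(T)=\widetilde O\big(W_i^{\rm lex}d^3\sqrt T\big).
\]
The same bound holds with a finite set $\mathcal Y$ obtained from $Q$ oracle calls, where
\[
\log Q=O\big(mdr\,[\,m\log(1+\kappa w)+\log(2mT)\,]\big).
\]
\end{thm}

\begin{rem}\textnormal{Since the links are increasing, each filtering step intersects the arm set with a half-space. The algorithm is thus efficient whenever linear optimization stays easy under linear side constraints. Examples are an explicit list of arms and the set of all points of an explicit polytope.}\end{rem}

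\section{Lower Bounds}
We now show that the difference between Theorems~\ref{thm:scalar} and~\ref{thm:filter} is inherent. All hard instances satisfy Assumptions~\ref{a:first}--\ref{a:trade} with $S=U=R=2$, $L_\mu=1$ and $c_\mu=1/\kappa$. Only the first objective is noisy, and the bounds hold even if $\Theta_2,\ldots,\Theta_m$ are given to the learner.

\subsection{A Bilinear Arm Set with Easy Planning and Hard Learning}
For $d\ge2$, let $\sigma=(d-\frac1{2d})^{-1}$, which is just above $1/d$. Define
\[
\mathcal V_d=\{\pm e_1,\ldots,\pm e_d\}\cup\{-\sigma,\sigma\}^d,
\qquad
\SX^{\rm bil}_d=\{xz^\top:x,z\in\mathcal V_d\}.
\]
This is a bilinear bandit in the sense of \citet{Jun19}. The arm set depends only on $d$.

\begin{thm}\label{thm:bilinear}
\textnormal{(a)} Given any $\Theta_1,\ldots,\Theta_m$, a lexicographically optimal arm of $\SX^{\rm bil}_d$ can be found in $O(md^2)$ arithmetic operations.

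\noindent\textnormal{(b)} Fix $w>0$ and $\nu\in(0,1)$. Suppose a polynomial-time learner guarantees
\[
\max_{i\in[m]}\E R_i(T)\le\poly(d,m)\,T^{1-\nu}
\]
on all instances over $\SX^{\rm bil}_d$ with identity links, rank-one parameters and trade-off parameter $w$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{thm}

\begin{rem}\textnormal{At $w=1/2$, Theorem~\ref{thm:filter} gives regret $\widetilde O(d^3\sqrt T)$ on the same instances, with only logarithmic dependence on $m$. Planning is easy because a dense arm can beat all single-entry arms only when it equals the sign pattern of the query, up to scale. In the proof, that sign pattern is placed in the first objective at an undetectable amplitude. Blocks of later objectives double its effect repeatedly, until low regret forces the learner to recover it.}\end{rem}

\subsection{The Optimal Base of the Exponential}
Assumption~\ref{a:trade} constrains individual arms, whereas a linear oracle sees only their convex hull. Each gap vector $(0,\ldots,0,1,-w,\ldots,-w)$ satisfies the assumption. Nevertheless, a mixture of $k$ such vectors with geometric weights has gap $(1+w)^{1-k}$ on the first objective and zero on the next $k-1$. The same triangular pattern produces worst-case growth in Gaussian elimination \citep{Wilkinson61}. We hide the optimal arm next to this mixture.

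\begin{thm}\label{thm:base}
Fix rationals $w>0$ and $\kappa\ge1$, and let $1\le\rho<1+\kappa w$. There is an explicit family of arm sets, with polynomial-time linear optimization, for which the following holds. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner guarantees
\[
\max_{i\in[m]}\E R_i(T)\le\poly(d,m)\,\rho^m\sqrt T
\]
on all rank-one instances over this family with parameters $w$ and $\kappa$. The hard instances have $m=O(\log d)$ and $T=\poly(d)$.
\end{thm}

If the arm set is accessible only through the oracle, no complexity assumption is needed.

\begin{thm}\label{thm:oracle}
Let $w>0$ and $m\ge3$, and let either $\omega=w$ or $w<\omega<\kappa w$. Put $n=\lceil\log_2(16(Q+T))\rceil$, and suppose that $r\le d$ and $m+n\le dr$. For every randomized learner making at most $Q$ oracle calls, there are an instance and a valid oracle with
\[
\max_{i\in[m]}\E R_i(T)\ \ge\ \frac{w}{200}\min\left\{\frac{(1+\omega)^{m-3}\sqrt T}{n},\ \frac{T}{(1+\omega)(m+n)^3}\right\}.
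\]
For $\omega=w$, all links are the identity.
\end{thm}

\begin{rem}\textnormal{Take $w=1/2$, $Q=\poly(T)$, and suitable $m,d=\Theta(\log T)$. The lower bound is then $\Omega(T/\log^3T)$, while Theorem~\ref{thm:filter} gives $\widetilde O(\sqrt T)$. Alternatively, take $m=\lceil\log^2d\rceil$ and $T=\lfloor1.5^{2m}\rfloor$. Regret is then $T^{1-o(1)}$ with $2^{dr/2}$ calls, and at most $T^{1/2+o(1)}$ with $\exp(dr\cdot\mathrm{polylog}\,d)$ calls. In this regime the low-rank dimension $dr$ governs the computation needed to beat scalarization.}\end{rem}

\begin{rem}\textnormal{These results do not contradict \citet{Xue26}, whose efficiency claim concerns estimator updates. They show that arm selection cannot also be made efficient in general while keeping the factor $W_i^{\rm lex}$.}\end{rem}

\section{Conclusion and Future Work}
Lexicographic priorities break the link between efficient planning and efficient learning that holds for a single objective. For every fixed $w>0$, polynomial time raises the worst-case growth of regret in $m$ from at most $\max\{1,w\}^m$ to $(1+\kappa w)^m$, unless $\mathrm{NP}=\mathrm{RP}$. Scalarization attains this base, and learning is already hard on a simple bilinear arm set.

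Two questions remain. The optimal polynomial factors in $d$, $r$ and $m$ for efficient learners are unknown. It is also open whether particular combinatorial families, such as permutation matrices, admit efficient learners that avoid the exponential factor.

\appendix

\section{Proof of Theorem~\ref{thm:scalar}}
\paragraph{Proof roadmap.} We bound every gap by one linear gap, build confidence ellipsoids for the estimators, and apply optimism to $\Theta_\lambda$.

\paragraph{Step 1: One linear gap controls all objectives.}
\begin{lem}\label{lem:weights}
For all $X\in\SX$ and $i\in[m]$,
\[
\Delta_i(X)\le eL_\mu(m+1)(1+\kappa w)^{i-1}\ip{\Theta_\lambda}{X_*-X}.
\]
\end{lem}
\pf Let $z_j=\ip{\Theta_j}{X_*-X}$, $M_0=0$ and $M_j=\max_{l\le j}z_l$. The numbers $z_j$ and $\Delta_j(X)$ have the same sign, and $c_\mu|z_j|\le|\Delta_j(X)|\le L_\mu|z_j|$. Hence $z_1\ge0$, and Assumption~\ref{a:trade} gives $z_j\ge-\kappa wM_{j-1}$.

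Put $a_j=M_j-M_{j-1}\ge0$. If $a_j>0$, then $z_j=M_j\ge a_j$. So in all cases $z_j\ge a_j-\kappa w\sum_{l<j}a_l$. Since $(1+\kappa w)\Lambda_{j+1}\le\frac m{m+1}\Lambda_j$,
\[
\sum_j\lambda_jz_j\ \ge\ \sum_ja_j\big(\Lambda_j-(1+\kappa w)\Lambda_{j+1}\big)\ \ge\ \sum_j\frac{a_j\Lambda_j}{m+1}\ \ge\ \frac{\Lambda_iM_i}{m+1}.
\]
Finally, $\Delta_i(X)\le L_\mu M_i$ and $1/\Lambda_i\le e(1+\kappa w)^{i-1}$. \done

\paragraph{Step 2: Confidence ellipsoids.}
Fix $i$, and write $\xi_t=\hat\theta_{t,i}-\Theta_i$ and $b_t=x_t^\top\xi_t$. We have $g_{t,i}^\top\xi_t\ge c_\mu b_t^2-\eta_{t,i}b_t$. Projection does not increase the distance to $\Theta_i$, so
\[
\|\xi_{t+1}\|_{V_{t+1}}^2\le\|\xi_t\|_{V_t}^2+(2\eta_{t,i}b_t-c_\mu b_t^2)+(2U+R)^2\|x_t\|^2_{V_{t+1}^{-1}}.
\]
By Hoeffding's lemma, $\exp\big(\frac{c_\mu}{2R^2}\sum_{s\le t}(2\eta_{s,i}b_s-c_\mu b_s^2)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/m$ the sum inside never exceeds $(2R^2/c_\mu)\log(m/\delta)$. Also,
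\begin{equation}\label{eq:potential}
c_\mu\sum_{t\le T}\|x_t\|^2_{V_{t+1}^{-1}}=\sum_{t\le T}\Big(1-\frac{\det V_t}{\det V_{t+1}}\Big)\le\log\det V_{T+1}\le p\log(1+c_\mu T).
\end{equation}
Sum the recursion and take a union bound over $i$. With probability at least $1-\delta$, we get $\|\hat\theta_{t,i}-\Theta_i\|_{V_t}\le\beta$ for all $t\le T$ and $i\in[m]$.

\paragraph{Step 3: Optimism and completion of the proof.}
On this event $\|\sum_i\lambda_i\hat\theta_{t,i}-\Theta_\lambda\|_{V_t}\le\beta$. Since $\|\cdot\|_1\le\sqrt p\|\cdot\|_2$, the point $\Theta_\lambda$ lies in the convex hull of the $2p$ queries. If $\tilde\theta_t$ is the query that produced $X_t$, then
\[
\ip{\Theta_\lambda}{X_*-X_t}\le\ip{\tilde\theta_t-\Theta_\lambda}{X_t}\le2\beta\sqrt p\,\|x_t\|_{V_t^{-1}}.
\]
We have $V_{t+1}\preceq(1+c_\mu)V_t$. By \eqref{eq:potential} and Cauchy--Schwarz, the right-hand sides sum to $\widetilde O(\beta p\sqrt T)=\widetilde O(d^3\sqrt T)$. Lemma~\ref{lem:weights} gives the theorem. \done

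\section{Proof of Theorem~\ref{thm:filter}}
\paragraph{Proof roadmap.} We prove the regret bound whenever $\mathcal Y$ contains an arm $X_\circ$ with
\begin{equation}\label{eq:near}
\Delta_i(X_\circ)\le T^{-1/2}\qquad\text{for all }i\in[m].
\end{equation}
For $\mathcal Y=\SX$, take $X_\circ=X_*$. The last step builds a finite set with this property.

\paragraph{Step 1: Estimation.}
Use Azuma's inequality and a union bound over at most $T$ phases, $p$ arms and $m$ objectives. With probability at least $1-\delta$, every average in every completed phase $h$ is within $2^{-h}/(2\kappa p)$ of its mean. By (T1) and the slope bounds, $\hat y_i$ is then within $2^{-h}$ of the true mean on all of $\SX_h$.

\paragraph{Step 2: Filtering.}
Let $\varepsilon=2^{-h}$. A completed phase has $4^h\le T$, so $\varepsilon\ge T^{-1/2}$. Suppose $X_\circ\in\SX_h$, and set $W_0^{\rm lex}=0$. We show by induction on $i$ that $X_\circ\in\SX_h^i$ and that $\Delta_i\le6W_i^{\rm lex}\varepsilon$ on $\SX_h^i$.

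For $X\in\SX_h^{i-1}$, the earlier bounds and Assumption~\ref{a:trade} give $-\Delta_i(X)\le6wW_{i-1}^{\rm lex}\varepsilon$. For $i=1$ this is just $\Delta_1\ge0$. Therefore
\[
\hat y_i(X)-\hat y_i(X_\circ)\le2\varepsilon+\Delta_i(X_\circ)-\Delta_i(X)\le(3+6wW_{i-1}^{\rm lex})\varepsilon=(6W_i^{\rm lex}-3)\varepsilon,
\]
and $X_\circ$ survives. Any survivor satisfies $\Delta_i(X)\le\Delta_i(X_\circ)+2\varepsilon+(6W_i^{\rm lex}-3)\varepsilon\le6W_i^{\rm lex}\varepsilon$.

\paragraph{Step 3: Regret accumulation.}
There are $O(\log T)$ phases. Phase $h$ lasts at most $\min\{4^hpn_0,T\}\le2^h\sqrt{pn_0T}$ rounds. The first phase costs at most $4U\sqrt{pn_0T}$. By Step 2, each later phase costs at most $12W_i^{\rm lex}\sqrt{pn_0T}$. The bound follows from $pn_0=\widetilde O(d^6)$.

\paragraph{Step 4: A finite initial set.}
The matrix $\Theta_\lambda$ has rank at most $mr$ and norm at most $S$. Query the oracle on the net of (T2) with $k=mr$, and let $\mathcal Y$ be the set of answers. The query nearest to $\Theta_\lambda/\|\Theta_\lambda\|_F$ returns an arm with $\ip{\Theta_\lambda}{X_*-X_\circ}\le2S\zeta$. If $\Theta_\lambda=0$, any answer has this property. By Lemma~\ref{lem:weights}, condition \eqref{eq:near} holds for
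\[
\zeta^{-1}=1+2eL_\mu S(m+1)(1+\kappa w)^{m-1}\sqrt T.
\]
The size of the net gives the stated value of $Q$. \done

\section{Proof of Theorem~\ref{thm:bilinear}}
\paragraph{Proof roadmap.} Step 1 gives the planner, and Step 2 shows that a tiny reward term can be omitted in a simulation. Step 3 turns a formula into rank-one tests on which every arm gains much less than it loses against a hidden arm. Step 4 repeats these tests at doubling amplitudes. Step 5 reads the hidden arm from the learner's plays.

\paragraph{Step 1: Planning.}
Call $xz^\top$ \emph{dense} if $x,z\in\{-\sigma,\sigma\}^d$. Given $C$, let $C_{\max}=\max_{i,j}|C_{ij}|$. The best value of a non-dense arm is
\[
\max\Big\{C_{\max},\ \sigma\max_i\sum_j|C_{ij}|,\ \sigma\max_j\sum_i|C_{ij}|\Big\}.
\]
If a dense arm $\sigma^2ss'^\top$ does strictly better, then
\[
\sum_{i,j}C_{ij}s_is'_j>\sigma^{-2}C_{\max}\ge(d^2-1)C_{\max}.
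\]
All $d^2$ terms must then be positive, so $ss'^\top=\operatorname{sign}(C)$. Hence at most one dense candidate needs checking, and $O(d^2)$ operations suffice.

This argument uses only addition, real scaling and comparison. It therefore also applies to the entries $C_{ij}=((\Theta_1)_{ij},\ldots,(\Theta_m)_{ij})$ in lexicographically ordered $\R^m$, with $|c|=\max\{c,-c\}$. Increasing links do not change the order of the arms, so (a) follows.

\paragraph{Step 2: Undetectable rewards.}
\begin{lem}\label{lem:hide}
Consider two environments in which the first reward is $\pm1$-valued with mean in $[-3/4,3/4]$, and all other rewards are deterministic. Suppose they differ only in the first mean, by at most $3\gamma/2$ at each arm. Then the laws of any learner's $T$-round run are within total variation distance $2\gamma\sqrt T$.
\end{lem}
\pf The KL divergence between $\pm1$ variables with means $a,a'$ is at most their $\chi^2$ divergence, which is $(a-a')^2/(1-a'^2)\le36\gamma^2/7$. Apply the chain rule and Pinsker's inequality. \done

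\paragraph{Step 3: Rank-one tests.}
Decreasing $w$ only shrinks the class of instances, so assume that $w\le1$ is rational. Put $K=\lceil12/w\rceil$ and $\tau=w/64$.

Take a 3-CNF formula with exactly one satisfying assignment, and add two slack variables for each clause. Let $n$ be the total number of variables, and set $d=(K+1)n$. Split the first $Kn$ coordinates into groups $G_1,\ldots,G_K$ of size $n$. The last $n$ coordinates hold the variables, with $+1$ meaning true. On $s\in\{\pm1\}^d$ impose the equations $s_i-s_1=0$ for $2\le i\le Kn$. For each clause, also impose
\[
\ell_1+\ell_2+\ell_3-s_a-2s_b-2s_1=0,
\]
where $\ell_1,\ell_2,\ell_3$ are its literals, written as signed coordinates of $s$, and $a,b$ index its slack variables.

When $s_1=1$, the quantity $s_a+2s_b+2$ takes each of the values $-1,1,3,5$ once. A clause equation thus has one solution if the clause is satisfied and none otherwise. Write the system as $v^\top s=0$ for $v\in\mathcal C$. Each $v$ is integral with $\|v\|_1\le8$, and $|\mathcal C|\le d$. The only solutions are $\pm s^*$, where $s^*_1=1$ and $s^*$ contains the satisfying assignment. Define $X_*=\sigma^2s^*s^{*\top}$.

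Let $u$ be the indicator vector of $[Kn]$, and let $u_g$ be that of $[Kn]\setminus G_g$. The family $\mathcal F$ consists of
\[
\text{(F1) } u_gu^\top,\ uu_g^\top;\qquad
\text{(F2) } \tau e_ie_i^\top;\qquad
\text{(F3) } -\tau^2vv^\top;\qquad
\text{(F4) } \pm\tau^3e_1e_i^\top,
\]
for $g\in[K]$, $i\in[d]$ and $v\in\mathcal C$. These $O(d)$ matrices have rank one and Frobenius norm at most $d$. They are computable from the formula without knowing $s^*$.

\begin{lem}\label{lem:skew}
Let $H(X)=\max_{F\in\mathcal F}\ip F{X_*-X}$. For every arm $X$ and every $F\in\mathcal F$,
\[
H(X)\le2\qquad\text{and}\qquad\ip F{X-X_*}\le\frac w2H(X).
\]
\end{lem}
\pf For $x\in\mathcal V_d$ we have $\|x\|_\infty\le1$ and $|v^\top x|\le8$. Since $\sigma Kn\le1$, also $|u^\top x|\le1$ and $|u_g^\top x|\le1$. Hence $|\ip FX|\le1$ on all arms, and $H\le2$.

Call $\ip F{X-X_*}$ the \emph{gain} of $X$ on $F$. The second claim is trivial for $X=X_*$, and three cases remain.

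\emph{Case 1: $X$ is not dense.} Every test in (F1) takes at $X_*$ the value
\[
\sigma^2n^2K(K-1)\ge\frac{K(K-1)}{(K+1)^2}\ge1-\frac3{K+1}\ge1-\frac w4.
\]
So the gains on (F1) are at most $w/4$. The gains on (F2), (F3) and (F4) are at most $\tau$, $64\tau^2$ and $2\tau^3$, all below $w/4$. One factor of $X$ is a signed basis vector, and it is orthogonal to some $u_g$. A test in (F1) therefore vanishes at $X$, and $H(X)\ge1-w/4\ge1/2$.

\emph{Case 2: $X=\sigma^2ss'^\top$ with $s\ne s'$.} A dense arm has no positive gain on (F1) or (F2). Its gains on (F3) and (F4) are at most $64\tau^2\sigma^2=w\tau\sigma^2$. At an index with $s_i\ne s_i'$, test (F2) gives $H(X)\ge2\tau\sigma^2$.

\emph{Case 3: $X=\sigma^2ss^\top$ with $s\ne\pm s^*$.} Now (F3) has no positive gain either, and the gains on (F4) are at most $2\tau^3\sigma^2$. Some $v^\top s$ is a nonzero integer, so $H(X)\ge\tau^2\sigma^2$.

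In each case every gain is at most $wH(X)/2$. \done

\paragraph{Step 4: Amplification by priorities.}
Given $T$, put
\[
J=\lceil\log_2(64d^3T)\rceil,\qquad \varepsilon=\frac{2^{-J}}d,\qquad \gamma=4d^2\varepsilon\le\frac1{16d^2T}.
\]
The first objective is $\Theta_1=\gamma s^*s^{*\top}$. It is followed by $J$ blocks, where block $j$ lists the matrices $2^j\varepsilon F$ for $F\in\mathcal F$. Thus $m=O(d\log(dT))$, and every parameter has rank one and Frobenius norm at most one. The first reward is $\pm1$-valued, and the others are noiseless.

Every $x\in\mathcal V_d$ other than $\pm\sigma s^*$ has $|x^\top s^*|\le1$. Moreover $\sigma d\ge1+1/(2d^2)$. Hence each arm $X\ne X_*$ has
\[
\Delta_1(X)\ge\gamma\sigma d(\sigma d-1)\ge\frac\gamma{2d^2}=2\varepsilon\ge\varepsilon H(X).
\]
In particular, $X_*$ is the lexicographically optimal arm.

Before block $j$, some objective has gap at least $2^{j-1}\varepsilon H(X)$. For $j=1$ it is the first objective, and for $j>1$ it lies in block $j-1$. By Lemma~\ref{lem:skew}, every objective $i$ in block $j$ satisfies
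\[
-\Delta_i(X)\le2^j\varepsilon\cdot\frac w2H(X)=w\cdot2^{j-1}\varepsilon H(X).
\]
So Assumption~\ref{a:trade} holds.

\paragraph{Step 5: Decoding and completion of the proof.}
Take $T=d^{C}$ for a sufficiently large constant integer $C$. The assumed regret bound is then at most $\tau^3T/(4d^3)$. Let $\bar X=\frac1T\sum_tX_t$. In the last block, the tests (F4) have regrets
\[
\pm\frac{\tau^3T}d\big(\sigma^2s_i^*-\bar X_{1i}\big),\qquad i\in[d].
\]
Both signs occur, so $|\E\bar X_{1i}-\sigma^2s_i^*|\le1/(4d^2)$.

Now run the learner with the first reward replaced by a fair random sign. This simulation needs only the formula. We abort it if the learner exceeds its time bound or plays outside the arm set. The true first mean has absolute value at most $\gamma(\sigma d)^2\le3\gamma/2$. By Lemma~\ref{lem:hide}, the simulation is within total variation $1/(8d^2)$ of a true run. Since $|\bar X_{1i}|\le1$ and $\sigma^2\ge d^{-2}$,
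\[
s_i^*\,\E_{\rm sim}\bar X_{1i}\ge\frac1{d^2}-\frac1{4d^2}-\frac1{4d^2}=\frac1{2d^2}.
\]
Average the first row of $\bar X$ over $O(d^4\log d)$ independent simulations. By Hoeffding's inequality, its signs equal $s^*$ with probability at least $1/2$. The whole procedure takes polynomial time, so (T3) gives $\mathrm{NP}=\mathrm{RP}$. \done

\section{Proofs of Theorems~\ref{thm:base} and~\ref{thm:oracle}}
\paragraph{Proof roadmap.} Both theorems use one construction. Steps 1 and 2 define it and verify the assumptions. Step 3 shows that low regret reveals a hidden bit, and that the oracle does not expose it. Steps 4 and 5 choose the parameters for the two theorems.

\paragraph{Step 1: Construction.}
Let $\omega$ be as in Theorem~\ref{thm:oracle}. Put $B=1+\omega$ and $k=m-2$. Take integers $n\ge3$ and $N\ge0$ with $D:=m+N+n\le dr$, and an amplitude $A$ with
\begin{equation}\label{eq:amp}
0<A\le\min\Big\{\frac1{4BD^3},\ \frac{B^{m-3}}{32n\sqrt T}\Big\}.
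\end{equation}
Define a probability vector $\alpha\in\R^k$ by $\alpha_1+\cdots+\alpha_i=B^{i-k}$. Then $\alpha_1=B^{3-m}$, and $\alpha_i=\omega\sum_{j<i}\alpha_j$ for $i\ge2$. Put $\gamma=(n-1)A\alpha_1$, so that $\gamma\le1/(32\sqrt T)$.

Fix a set $\mathcal H\subseteq\{0,1\}^N\times\{\pm1\}^n$. We use two kinds of tuples $v=(\pi,b,f,u)\in\R^k\times\R\times\R^N\times\R^n$:
\begin{itemize}
\item \emph{decoys} $(e_j,b,f,\pm e_l)$, for all $j\in[k]$, $b\in\{\pm1\}$, $f\in\{0,1\}^N$ and $l\in[n]$;
\item \emph{certificates} $(\alpha,s_1,f,s/(n-1))$, for $(f,s)\in\mathcal H$.
\end{itemize}
Let $\iota$ place the $D-1$ coordinates of a tuple in distinct entries of the first $r$ rows of a zero matrix, avoiding entry $(1,1)$. The arms are the matrices $\iota(v)/D$, together with the box
\[
\Big\{-\tfrac12e_1e_1^\top+Z:\ \max_{i,j}|Z_{ij}|\le\tfrac1{8dD^2}\Big\}.
\]
The box serves only to supply an exploration density. Independent $\mathrm{Beta}(3,3)$ entries rescaled to it have scores with second moment $\poly(d)$, as in the exploration assumption of \citet{Xue26}.

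An instance is specified by a pair $(f^*,s^*)\in\mathcal H$ such that no other pair in $\mathcal H$ has first component $f^*$. Define $\theta_1,\ldots,\theta_m$ by
\begin{align*}
\ip{\theta_1}v&=-A\pi_1+A\ip{2f^*-\mathbf 1}f+\gamma\ip{s^*}u,\\
\ip{\theta_i}v&=A\Big(\omega\sum_{j<i}\pi_j-\pi_i\Big)\qquad(2\le i\le k),\\
\ip{\theta_{m-1}}v&=-\ip{\theta_m}v=wAb/2.
\end{align*}
Set $\Theta_i=e_1e_1^\top+D\,\iota(\theta_i)$. The first reward is $\pm1$-valued, and the others are noiseless.

All links are the identity, except when $\omega>w$ and $2\le i\le k$. In that case let $\mu_i(z)=z$ for $z\le0$. Let $\mu_i'$ fall linearly from $1$ to $1/\kappa$ on $[0,A(w-\omega/\kappa)]$ and stay constant afterwards. In either case $\mu_i(\omega A)\le wA$ for $2\le i\le k$.

\paragraph{Step 2: Verification of the assumptions.}
Each $\Theta_i$ is supported on $r$ rows, so its rank is at most $r$. A tuple has $\|v\|_2^2\le N+3$, and $\|Z\|_F\le1/8$ on the box. Hence all arms have norm at most one. Since $\gamma\le nA$, we have $\|\theta_i\|_2\le ABD^{3/2}$. By \eqref{eq:amp}, $D\|\theta_i\|_2\le1/4$, and so $\|\Theta_i\|_F\le5/4$.

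On a tuple arm, $\ip X{\Theta_i}=\ip{\theta_i}v\in[-1/4,1/4]$. On the box, $\ip X{\Theta_i}$ is within $5/32$ of $-1/2$, so it lies in $[-3/4,-1/3]$.

Let $X_*$ be the certificate arm of $(f^*,s^*)$. By the choice of $\alpha$, every certificate has reward zero on objectives $2,\ldots,k$. We compare the other arms with $X_*$.
\begin{itemize}
\item A decoy with $\pi=e_j$ has
\[
\Delta_1=A\mathbf 1_{\{j=1\}}-A\alpha_1+A\|f-f^*\|_1+\gamma\Big(\frac n{n-1}-\ip{s^*}u\Big)\ge A\mathbf 1_{\{j=1\}},
\]
because $\ip{s^*}u\le1$ and $\gamma/(n-1)=A\alpha_1$. From the formulas for the other objectives, $\Delta_i\ge0$ for $i<j$, $\Delta_j\ge A$, and $\Delta_i\ge-wA$ for all $i>j$.
\item Any other certificate has $f\ne f^*$ and $\ip{s^*}s\le n$. Hence $\Delta_1\ge A$, and $\Delta_i\ge-wA$ for all $i$.
\item A box arm has $\Delta_i\ge1/12\ge wA$ for all $i$.
\end{itemize}
Thus $X_*$ is lexicographically optimal, and Assumption~\ref{a:trade} holds.

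\paragraph{Step 3: The hidden bit.}
Let $i_*=m-1$ if $s_1^*=1$, and $i_*=m$ otherwise. The gap $\Delta_{i_*}$ is zero on tuples with $b=s_1^*$ and at least $wA$ on all other arms. Define $\hat b$ as the sign $b$ carried by more than half of the $T$ plays, with $\hat b=0$ if there is none. Then
\begin{equation}\label{eq:bit}
\E R_{i_*}(T)\ge\frac{wAT}2\Pr(\hat b\ne s_1^*).
\end{equation}

The \emph{blind} environment omits the term $\gamma\ip{s^*}u$ from $\theta_1$, so its parameters do not depend on $s^*$. The ranges in Step 2 remain valid. The first mean changes by at most $\gamma n/(n-1)\le3\gamma/2$ on tuples, and by at most $\gamma$ on the box. By Lemma~\ref{lem:hide}, true and blind runs are within total variation $1/16$.

\begin{lem}\label{lem:mask}
Let $c=(c_\pi,c_b,c_f,c_u)$ be a linear function on tuples. If the certificate of $(f,s)$ has a strictly larger value than every decoy, then $s=\operatorname{sign}(c_u)$.
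\end{lem}
\pf Compare it with the best decoy having the same $b$ and $f$. Since $\ip{c_\pi}\alpha\le\max_j(c_\pi)_j$, we need $\ip{c_u}s>(n-1)\|c_u\|_\infty$. This forces all $n$ terms of the inner product to be positive. \done

\paragraph{Step 4: Proof of Theorem~\ref{thm:base}.}
Choose an admissible rational $\omega$ with $B>\rho$. Take $r=1$ and $d=D$. Let $N=(2n)^3$, and index the coordinates of $f$ by all three-literal clauses on $n$ variables. Thus $f$ encodes a formula. Let $\mathcal H$ be the set of pairs $(f,s)$ such that $s$ satisfies $f$. The arm set depends only on $n$, $m$ and $\omega$.

Linear optimization takes polynomial time. The decoys and the box are product sets. By Lemma~\ref{lem:mask}, only certificates with $s=\operatorname{sign}(c_u)$ need checking. The best of these includes exactly the clauses that $s$ satisfies and that have a positive coefficient in $c_f$.

Suppose a learner has the stated guarantee. Let $f^*$ be a formula with a unique satisfying assignment $s^*$, and set
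\[
m=\lceil C\log n\rceil,\qquad T=\lfloor B^{2m}\rfloor=\poly(n),\qquad A=\frac1{32B^3d^3}.
\]
These choices satisfy \eqref{eq:amp}. We have $\rho^m\sqrt T\le2(\rho/B)^mT$ and $d=O(n^3)$. So for a sufficiently large constant $C$ and all large $n$, the guaranteed regret is at most $wAT/8$.

By \eqref{eq:bit}, a true run has $\hat b=s_1^*$ with probability at least $3/4$. A blind run therefore has $\hat b=s_1^*$ with probability at least $11/16$. Blind runs can be simulated from $f^*$ in polynomial time, with exponentially small sampling error. Renaming the variables and taking majority votes recovers every coordinate of $s^*$. By (T3), $\mathrm{NP}=\mathrm{RP}$. \done

\paragraph{Step 5: Proof of Theorem~\ref{thm:oracle}.}
Take $N=0$, the value of $n$ in the theorem, and equality in \eqref{eq:amp}. Draw $s^*$ uniformly from $\{\pm1\}^n$, and let it be the only element of $\mathcal H$. Fix an oracle for the decoys and the box. The actual oracle gives the same answer unless the certificate is strictly better.

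Define the \emph{null} run by using the blind rewards and deleting the certificate from the arm set. Stop this run if the learner plays outside that set or attempts more than $Q$ calls. The null run is independent of $s^*$, so it has $\hat b=s_1^*$ with probability at most $1/2$.

Couple the null and blind runs with the same randomness. They can first differ only when the certificate is played or returned by the oracle. Each play in the null run equals the certificate for at most one value of $s^*$. By Lemma~\ref{lem:mask}, each query would return it for at most one value of $s^*$. The two runs therefore differ with probability at most $(Q+T)2^{-n}\le1/16$.

Averaged over $s^*$, a true run has $\hat b=s_1^*$ with probability at most $\frac12+\frac1{16}+\frac1{16}=\frac58$. By \eqref{eq:bit}, some $s^*$ has $\E R_{i_*}(T)\ge3wAT/16$. Substituting the value of $A$ and using $3/512\ge1/200$ gives the stated bound. \done

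\end{document}
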